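# On the signal size needed for sign recovery by thresholded LASSO, thresholded BP and thresholded BPDN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tardivel and Bogdan proved that thresholded LASSO, thresholded Basis Pursuit (BP) and thresholded Basis Pursuit DeNoising (BPDN) recover every identifiable sign vector once the signal is large enough, and never recover an unidentifiable one. Their theorem does not say how large the signal must be. We determine the order of this size when $p$ is proportional to $n$ and the design is an arbitrary matrix with bounded column norms plus a Gaussian perturbation. This class contains all standardized Gaussian designs whose covariance matrix is bounded below. The identifiability curve of such a design drops sharply at some sparsity $k^*$. Above $k^*$, almost no sign vector can be recovered. Below $k^*$, almost every sign vector is recovered as soon as the non-zero coefficients exceed $C\sigma\sqrt{\log p}$, simultaneously for all tuning parameters in a bounded range that includes BP. No method succeeds at a smaller order, and exceptional sign vectors can require $\sigma\sqrt n$. For equicorrelated designs, $k^*$ is given by the Donoho–Tanner curve.

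## 1 Introduction

We observe
$$Y=X\beta+\varepsilon,\tag{1}$$
where $X=(X_1|\dots|X_p)$ has $n<p$ rows and columns of Euclidean norm of order one, and the noise has level $\sigma$. We wish to find the sign vector $S(\beta)\in\{-1,0,1\}^p$. We write $k$ for the number of non-zero components of $\beta$ and $\beta_{\min}$ for the smallest of their absolute values.

### 1.1 BP, BPDN and LASSO

For $\lambda>0$ and $R\ge0$, set
$$\widehat\beta^{\rm L}(\lambda)=\arg\min_b\ \tfrac12\|Y-Xb\|_2^2+\lambda\|b\|_1,\qquad 
\widehat\beta^{\rm BPDN}(R)=\arg\min\{\|b\|_1:\|Y-Xb\|_2^2\le R\}.$$
BP is the case $R=0$, and we also denote it by $\widehat\beta^{\rm L}(0)$. The thresholded version of an estimator is $\widehat\beta^\tau_i=\widehat\beta_i\mathbf 1\{|\widehat\beta_i|>\tau\}$.

A sign vector $s$ with support $I$ is *identifiable* if it is the only minimizer of $\|b\|_1$ subject to $Xb=Xs$. Equivalently, the directional derivative of the $\ell_1$ norm,
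$$\psi_s(h)=\sum_{i\in I}s_ih_i+\sum_{i\notin I}|h_i|,\tag{2}$$
is positive on $\ker X\setminus\{0\}$. Suppose $X$ has iid centered Gaussian entries, $n/p\to\delta\in(0,1)$ and $k/n\to\xi$. Then the probability that $s$ is identifiable tends to $1$ if $\xi<\rho(\delta)$ and to $0$ if $\xi>\rho(\delta)$, where $\rho$ is the Donoho–Tanner curve [2, 11].

### 1.2 Sign recovery by LASSO

Without thresholding, LASSO needs the irrepresentability condition. For iid Gaussian designs this limits $k$ to about $n/(2\log p)$ [25]. For incoherent fixed designs, Candès and Plan [7] showed that most sign vectors are recovered when $\beta_{\min}\gtrsim\sigma\sqrt{\log p}$, again with $k\lesssim n/\log p$. We use their model of a uniformly random support with random signs.

### 1.3 Sign recovery by thresholded LASSO

Our starting point is Theorem 1 of Tardivel and Bogdan [22], which holds for $X$ of rank $n$ in general position. It has two parts.

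- If $S(\beta)$ is not identifiable, then for every $\varepsilon$, $\lambda$ and $R$ there is $i\in{\rm supp}(\beta)$ with $\widehat\beta_i\beta_i\le0$.
- If $S(\beta)$ is identifiable, then thresholding succeeds in the limit where $X$, $\varepsilon$ and the tuning parameter are fixed and the non-zero coefficients tend to infinity with bounded ratios.

Graczyk et al. [12] extended this qualitative result to polyhedral penalties. Thresholded BP was studied for iid Gaussian designs in [19], and under the stable null space property in [10].

A quantitative version needs a bound on $\|\widehat\beta-\beta\|_\infty$. Lounici [16] gave one under mutual coherence. Bellec and Zhang [6, Theorem 5.1] gave one for Gaussian rows with covariance $\Sigma$, with a constant involving $\max_j\|\Sigma^{-1}e_j\|_1$. That quantity can be of order $\sqrt p$ for a well-conditioned $\Sigma$. Han and Shen [13] treated independent entries. Both [6] and [13] need a lower bound on $\lambda$.

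The results that reach the identifiability transition for Gaussian designs with bounded spectrum [5, 8, 14, 17] control the Euclidean error and averages over coordinates. They give exact sign recovery only when $\beta_{\min}\gtrsim\sigma\sqrt n$. Theorem 1 below lowers this to $\sigma\sqrt{\log p}$ for most sign vectors, over a larger class of designs.

| Design | Sparsity | Sufficient signal size | Articles |
|---|---|---|---|
| General position | $s$ identifiable | not quantified | [12, 22] |
| Mutual coherence | $k\lesssim\sqrt n$ | $\sigma\sqrt{\log p}$ | [16] |
| Incoherent, most $s$ | $k\lesssim n/\log p$ | $\sigma\sqrt{\log p}$ | [7] |
| Gaussian, bounded spectrum | $k\log(p/k)/n$ small | $\max_j\Vert\Sigma^{-1}e_j\Vert_1\,\sigma\sqrt{\log p}$ | [6] |
| Gaussian, bounded spectrum | up to the transition | $\sigma\sqrt n$ | [5, 8, 17] |
| Any matrix with bounded columns plus a Gaussian perturbation, most $s$ | up to the transition | $\sigma\sqrt{\log p}$ | this article |

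*Table 1: Guarantees for sign recovery, up to constants.*

### 1.4 Illustration of the main result

Let the rows of $X$ be iid $\mathcal N(0,\Sigma/n)$ with $\Sigma_{ii}=1$ and $\Sigma_{ij}=0.9$ for $i\neq j$. This design is far from incoherent, and the largest eigenvalue of $\Sigma$ is of order $p$. Simulations in [22] nevertheless suggested that it has the same identifiability curve as an iid design. Corollary 1 proves that the two curves drop at the same place. It also shows that signals of size $C\sigma\sqrt{\log p}$ suffice throughout the region $\xi<\rho(\delta)$.

### 1.5 Organization of the article

Section 2 states the main theorem and its corollary. Section 3 describes the transition of the identifiability curve. Section 4 gives lower bounds on the signal size. All proofs are collected in the Appendix.

### 1.6 Notation and assumptions

- $\overline I$ is the complement of $I$. We write $X_I$ and $b_I$ for the corresponding submatrix and subvector.
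- A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm.
- $U_k$ is uniform on the sign vectors with $k$ non-zero entries, and is independent of $X$ and $\varepsilon$.
- The *identifiability curve* of [22] is $p^X_{\rm Idtf}(k)=\mathbb P(U_k\text{ is identifiable}\mid X)$. It is non-increasing, equals $1$ at $k=0$, and vanishes for $k>n$. We set
$$k^*(X)=\max\{k:p^X_{\rm Idtf}(k)\ge1/2\}.$$

**Assumption 1.** For a fixed, arbitrarily small $\gamma\in(0,1/2]$:

1. $\gamma\le n/p\le1-\gamma$.
2. $X=M+\eta G$, where $M$ is any deterministic matrix with column norms at most $1/\gamma$, the entries of $G$ are iid $\mathcal N(0,1/n)$, and $\gamma\le\eta\le1/\gamma$.
3. $\varepsilon\sim\mathcal N(0,\sigma^2{\rm Id}_n)$ with $\sigma>0$, independently of $G$.

Condition 2 is the model of smoothed analysis [20], used in compressed sensing in [1]. It acts as a quantitative form of general position. No further condition is placed on the coherence or the operator norm of $M$.

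A random $M$ independent of $(G,\varepsilon)$ is handled by conditioning. In particular, all designs with iid $\mathcal N(0,\Sigma/n)$ rows, $\Sigma_{ii}\le1$ and $\Sigma\succeq\eta^2{\rm Id}$ are covered. For these, give $M$ the row covariance $(\Sigma-\eta^2{\rm Id})/n$. Its column norms are at most $2$ outside an event of exponentially small probability.

## 2 Identifiability is typically necessary and sufficient for sign recovery at the optimal signal size

**Theorem 1.** *Let Assumption 1 hold and let $D>0$. There are $c,C,n_0>0$, depending only on $\gamma$ and $D$, such that for $n\ge n_0$ the matrix $X$ has the two properties below with probability at least $1-p^{-D}$. In both, $s=U_k$ and probabilities are conditional on $X$.*

**Necessary condition for sign recovery.** *Let $k\ge k^*(X)+\gamma n$. With probability at least $1-e^{-cn}$, for every $\beta$ with $S(\beta)=s$, every $\varepsilon$, and every LASSO, BP or BPDN estimator,*
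$$\exists i\in{\rm supp}(\beta)\quad\text{such that}\quad\widehat\beta_i\beta_i\le0 .$$

**Sufficient condition for sign recovery.** *Let $1\le k\le k^*(X)-\gamma n$ and $\tau=C\sigma\sqrt{\log p}$. With probability at least $1-p^{-D}$, simultaneously for all $\beta$ with $S(\beta)=s$ and $\beta_{\min}>2\tau$, and all $\lambda\in[0,\sigma/\gamma]$, the estimator $\widehat\beta=\widehat\beta^{\rm L}(\lambda)$ satisfies*
$$\|\widehat\beta-\beta\|_\infty\le\tau\qquad\text{and}\qquad S(\widehat\beta^{\tau})=S(\beta).\tag{3}$$
*If also $k\ge\gamma n$, the same is true for $\widehat\beta=\widehat\beta^{\rm BPDN}(R)$, simultaneously for all $R\in[0,n\sigma^2/\gamma]$.*

The ratios between the non-zero coefficients are unrestricted, and the threshold does not depend on $\beta$. The tuning parameter may be chosen from the data within the stated range. The boundary $k^*(X)$ depends only on the observed design and can be estimated by linear programming on simulated sign vectors.

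When $M$ has low rank, the boundary is explicit.

**Corollary 1.** *Let Assumption 1 hold with ${\rm rank}(M)=o(n)$ and $n/p\to\delta$. Then $k^*(X)/n\to\rho(\delta)$ in probability. Let $s=U_k$ with $k/n\to\xi\in(0,1)$.*

**Necessary condition for sign recovery.** *If $\xi>\rho(\delta)$, the first conclusion of Theorem 1 holds with probability tending to $1$.*

**Sufficient condition for sign recovery.** *If $\xi<\rho(\delta)$, the second conclusion holds with probability tending to $1$, with $C$ depending on $\gamma,\delta,\xi$.*

The example of Section 1.4 corresponds to $\eta^2=0.1$ and ${\rm rank}(M)=1$.

The proof of Theorem 1 compares $\widehat\beta-\beta$ with the solution of a strongly convex problem whose design is $M$. In that problem the signs enter only through their sum with a Gaussian vector, so each coordinate of the solution is centered and sub-Gaussian. The auxiliary problem is of the type found in the convex Gaussian min-max theorem [23]. That theorem compares optimal values, whereas control of a single coordinate needs a finer comparison. We compare densities, up to a polynomial factor, using the Kac–Rice formula. This formula is applied to convex estimators in [3], and the joint density of the LASSO and its subgradient for a fixed design appears in [26].

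## 3 The identifiability curve has a sharp transition

Define the *margin* of a sign vector by
$${\rm mar}(s)=\min\{\psi_s(h):h\in\ker X,\ \|h\|=1\}.$$
Thus $s$ is identifiable exactly when ${\rm mar}(s)>0$, and $|{\rm mar}(s)|\le\sqrt p$. Away from $k^*$, the margin is typically of the largest possible order.

**Proposition 1.** *Under Assumption 1 there are $c,c_0>0$, depending only on $\gamma$, such that for large $n$ the following holds with probability at least $1-e^{-cn}$. Every sign vector with at most $cn$ non-zero entries is identifiable, and*
$$\begin{aligned}
\mathbb P\big({\rm mar}(U_k)\ge c_0\sqrt n\mid X\big)&\ge1-e^{-cn}&&\text{for all }k\le k^*(X)-\gamma n,\\
\mathbb P\big({\rm mar}(U_k)\le -c_0\sqrt n\mid X\big)&\ge1-e^{-cn}&&\text{for all }k^*(X)+\gamma n\le k\le n.
\end{aligned}$$

In particular $k^*(X)$ is of order $n$. Assumption 1 remains true when $\gamma$ is decreased, so Theorem 1 covers every sparsity up to any fixed fraction less than one of $k^*(X)$.

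## 4 Lower bounds on the signal size

A standard application of Fano's inequality shows that the order $\sigma\sqrt{\log p}$ is optimal.

**Proposition 2.** *Let $X$ have column norms at most $L$, let $1\le k\le n$, and let $\beta=tU_k$ with $t>0$. Every estimator $\widehat s$ satisfies*
$$\mathbb P(\widehat s=U_k\mid X)\le\frac{L^2t^2/(2\sigma^2)+\log2}{\log(p-k+1)}.$$

It also shows that the lower bound on $\eta$ cannot simply be removed. If $M=0$, then $k^*$ does not depend on $\eta$, while the required signal grows like $1/\eta$.

The restriction to most sign vectors cannot be removed either.

**Proposition 3.** *Let $n/p\to\delta\in(0,1)$ and $k/n\to\xi$, with $\xi>0$ small enough. Fix $\sigma=1$ and $\lambda>0$. Let $s$ be a sign vector with $k$ non-zero entries and $s_1=0$, and set*
$$X_1=G_1+Gs/\sqrt k,\qquad X_l=G_l\quad(l\ge2).$$
*The rows of $X$ are iid $\mathcal N(0,\Sigma/n)$, and the spectrum of $\Sigma$ lies in $[1/3,3]$. There is $c>0$ such that, for $\beta=ts$ with $0<t\le c\sqrt n$, with probability tending to $1$ the vector $s$ is identifiable but no thresholding of $\widehat\beta^{\rm L}(\lambda)$ recovers it.*

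## 5 Conclusion

For the designs considered here, a typical sign vector is either recovered at the information-theoretic order $\sigma\sqrt{\log p}$ or not recovered at any signal size. The identifiability curve of the observed matrix decides which case occurs.

Our constants are not explicit, and the window $|k-k^*|<\gamma n$ is not treated. The regime $p/n\to\infty$ and non-Gaussian perturbations are also left open.

## 6 Appendix

After dividing $X$ by $\eta$ and $Y$ by $\sigma$, and replacing $\gamma$ by $\gamma^2$, we may assume $\eta=\sigma=1$. Throughout, $n$ is large. Unless stated otherwise, $c$ and $C$ depend only on $\gamma$ and may change from line to line. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cn}$.

Besides Gaussian concentration, the Gaussian Poincaré inequality and Stein's formula, we use the following facts.

- **General position** [22, 24]. A matrix with a density is almost surely in general position. For such a matrix the LASSO, BP and BPDN solutions are unique, and the active columns of the LASSO are linearly independent. The map $\lambda\mapsto\widehat\beta^{\rm L}(\lambda)$ is continuous and piecewise affine on $[0,\infty)$.
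- **Talagrand's inequality** [21]. A convex or concave $L$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2/L^2}$, with absolute constants.
- **Šidák's inequality.** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Urysohn's inequality.** Among convex bodies of given volume, balls have the least mean width.
- **Kac–Rice formula** [4, Theorem 6.4]. Let $F$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Assume that each $F(y)$ has a density $p_y$, and that almost surely all zeros of $F$ are non-degenerate. Then for Borel sets $\mathcal H$,
$$\mathbb E\sum_{y\in\mathcal H,\,F(y)=0}W=\int_{\mathcal H}\mathbb E\big[W|\det\nabla F(y)|\ \big|\ F(y)=0\big]\,p_y(0)\,dy .$$
Here $W\geq 0$ is a bounded continuous function of a vector jointly Gaussian with $F$, or an increasing limit of such functions.

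### 6.1 Proof of Proposition 1

**Lemma 1.** *There is $\kappa\in(0,1)$ such that w.o.p. $X$ is* regular, *meaning that:*

1. *$X$ is in general position, $\|G\|\le1/\kappa$, and $\max_l\|X_l\|\le1/\kappa$;*
2. *$\|Xh\|\ge\kappa\|h\|$ whenever $h$ has at most $(1-\gamma/8)n$ non-zero entries;*
3. *$\|X'\nu\|\ge\kappa\|\nu\|$ for all $\nu\in\mathbb R^n$.*

*Every regular $X$ satisfies*
$$\|h_{\overline I}\|_1\ge c\sqrt n\,\|h\|\qquad\text{for }h\in\ker X\text{ and }|I|\le(1-\gamma/4)n,\tag{4}$$
$$\psi_s(h)\ge{\rm mar}(s)\|h\|-C\sqrt n\,\|Xh\|\qquad\text{for all }s\text{ and all }h\in\mathbb R^p.\tag{5}$$

**Proof.** Property 1 is standard. Let $Z$ be an $N\times m$ matrix with independent Gaussian entries of variance $1/n$ and arbitrary means, where $m\le n$ and $N-m\ge\gamma n/8$. For a unit vector $w$,
$$\big(w'(Z'Z)^{-1}w\big)^{-1/2}={\rm dist}\big(Zw,Z(w^\perp)\big).$$
The vector $Zw$ is independent of the restriction of $Z$ to $w^\perp$. Conditionally on this restriction, the distance is the norm of a Gaussian vector with covariance ${\rm Id}/n$ in dimension $N-m+1$. By the bound on its density, the distance is at most $t$ with probability at most $(Ct)^{\gamma n/8}$, for small $t$.

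Using a $1/2$-net of the sphere, the least singular value of $Z$ is therefore below $t/2$ with probability at most $5^n(Ct)^{\gamma n/8}$. For a small constant $t$, a union bound over $X'$ and at most $2^p$ submatrices of $X$ gives properties 2 and 3.

For (4) we use Maurey's sampling argument, as in [18]. By property 2 we may assume $h_{\overline I}\neq0$. Consider the random vector equal to $\|h_{\overline I}\|_1S(h_l)e_l$ with probability $|h_l|/\|h_{\overline I}\|_1$, for $l\notin I$. Let $\tilde h$ agree with $h$ on $I$, and on $\overline I$ be the average of $\ell=\lfloor\gamma n/8\rfloor$ independent copies of this vector. Then $\mathbb E\tilde h=h$, and property 2 applies to $\tilde h$. Since $Xh=0$,
$$\kappa^2\|h\|^2\le\kappa^2\mathbb E\|\tilde h\|^2\le\mathbb E\|X\tilde h\|^2\le\|h_{\overline I}\|_1^2/(\kappa^2\ell).$$

For (5), project $h$ onto $\ker X$. This moves $h$ by at most $\|Xh\|/\kappa$. Now use that $\psi_s$ is $\sqrt p$-Lipschitz and $|{\rm mar}(s)|\le\sqrt p$. $\square$

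**Proof of Proposition 1.** We prove the conclusions for every regular $X$. The first follows from (4), since $\psi_s(h)\ge\|h_{\overline I}\|_1-\sqrt k\|h\|$.

Couple $U_0,\dots,U_p$ by adding one signed coordinate at a time. Then ${\rm mar}(U_k)$ is non-increasing in $k$. Let $V_q=U_{N_q}$, where $N_q$ is an independent binomial $(p,q)$ variable. The entries of $V_q$ are iid. Put $\chi(q)=\mathbb E\,{\rm mar}(V_q)$.

Writing $\psi_s(h)=\sum_i\big(s_ih_i+(1-|s_i|)|h_i|\big)$ extends the margin to a concave $2$-Lipschitz function of $s\in[-1,1]^p$. By Talagrand's inequality,
$$\mathbb P(|{\rm mar}(V_q)-\chi(q)|\ge t)\le Ce^{-ct^2}.$$

We claim that
$$\chi(q_2)\le\chi(q_1)-c(q_2-q_1)\sqrt n\qquad\text{if }q_1\le q_2\text{ and }q_1p\le(1-\gamma/2)n.\tag{6}$$
One obtains $V_{q_2}$ from $V_{q_1}$ by giving each zero entry a random sign with probability $(q_2-q_1)/(1-q_1)$. Let $h$ attain the margin of $V_{q_1}$, and let $I$ be the support of $V_{q_1}$. In conditional expectation, this operation lowers $\psi(h)$ by at least $(q_2-q_1)\|h_{\overline I}\|_1$. With probability at least $1/2$ we have $|I|\le(1-\gamma/4)n$, so (4) gives (6).

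Let $k\le k^*-\gamma n$. Take $q_1p=k^*-\gamma n/2$ and $q_2p=k^*-\gamma n/4$. W.o.p. $N_{q_2}\le k^*$, so ${\rm mar}(V_{q_2})>0$ with probability at least $1/3$. Concentration gives $\chi(q_2)\ge-C$, and (6) gives $\chi(q_1)\ge c\sqrt n$. Since $N_{q_1}\ge k$ w.o.p., concentration yields ${\rm mar}(U_k)\ge c_0\sqrt n$ w.o.p.

Let $k^*+\gamma n\le k\le n$. Take $q_1p=k^*+\gamma n/4$ and $q_2p=k^*+\gamma n/2$. Now ${\rm mar}(V_{q_1})\le0$ with probability at least $1/3$. Hence $\chi(q_1)\le C$ and $\chi(q_2)\le-c\sqrt n$. Since $N_{q_2}\le k$ w.o.p., the last claim follows. $\square$

### 6.2 The LASSO error for large signals

Set $\Lambda=3/(\kappa\gamma)$. Fix a sign vector $s$ with support $I\neq\emptyset$. For $\lambda>0$, the optimality conditions for minimizing $\frac12\|\varepsilon-Xh\|^2+\lambda\psi_s(h)$ are
$$Xh+\lambda\nu=\varepsilon,\qquad X'\nu=z,\qquad z\in\partial\psi_s(h).\tag{7}$$
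The last condition means that $z_I=s_I$, that $\|z\|_\infty\le1$, and that $z_l=S(h_l)$ whenever $l\notin I$ and $h_l\ne0$. We write
$$x=(h,\nu,z),\qquad A=I\cup{\rm supp}(h),\qquad\mathcal P=\{\nu:X_I'\nu=s_I,\ \|X'\nu\|_\infty\le1\}.$$

**Lemma 2.** *Let $X$ be regular and ${\rm mar}(s)\ge c_0\sqrt n$. For every $\varepsilon$ and $\lambda\in(0,\Lambda]$, system (7) has a unique solution $x(\lambda)$. Moreover:*

1. *$\nu$ is the projection of $\varepsilon/\lambda$ onto $\mathcal P$, all points of $\mathcal P$ have norm at most $C\sqrt n$, and $\|h\|+\|Mh\|\le C(\|\varepsilon\|+\sqrt n)$.*
2. *$X_A$ is injective, and $h(\lambda)$ extends to a continuous piecewise affine function on $[0,\Lambda]$.*
3. *If $S(\beta)=s$ and $\beta_{\min}>\max_{[0,\Lambda]}\|h(\lambda)\|_\infty$, then $\widehat\beta^{\rm L}(\lambda)=\beta+h(\lambda)$ on $[0,\Lambda]$.*

**Proof.** By (5) the objective is coercive, so a solution exists. For $\nu^\circ\in\mathcal P$,
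$$(\varepsilon-\lambda\nu)'(\nu^\circ-\nu)=h'X'\nu^\circ-\psi_s(h)\le0 .$$
This is the projection property. Regularity gives $\|\nu^\circ\|\le\sqrt p/\kappa$.

Next, $\psi_s(h)=\nu'Xh\le C\sqrt n\|Xh\|$. So (5) gives $\|h\|\le C\|Xh\|\le C(\|\varepsilon\|+\sqrt n)$. The bound on $Mh=Xh-Gh$ follows.

If $S(\beta)=s$ and $\beta_{\min}>\|h\|_\infty$, then $z$ is a subgradient of the $\ell_1$ norm at $\beta+h$. Hence $\beta+h=\widehat\beta^{\rm L}(\lambda)$. Taking $\beta$ very large, uniqueness and property 2 follow from general position. Property 3 at $\lambda=0$ follows by continuity. $\square$

We will need $\varepsilon'\nu$ to be of order $n$. The next lemma, which uses a random rounding net as in [15], prepares this. Put $T(\nu)=\{l:|X_l'\nu|=1\}$.

**Lemma 3.** *For each $\theta\in(0,1)$ there is $r=r(\theta,\gamma)>0$ such that, outside an event of probability $e^{-n}$, a regular $X$ satisfies*
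$$|T(\nu)\cup T(\tilde\nu)|\le(1+\theta)n\quad\text{whenever}\quad\theta\sqrt n\le\|\nu\|\le\sqrt n/\theta\ \text{ and }\ \|\nu-\tilde\nu\|\le r\sqrt n .$$

**Proof.** Here constants may depend on $\theta$, but not on $r\le\theta/4$. Round the coordinates of $\nu$ to adjacent points of $r\mathbb Z$, independently and without bias. The result $\nu^\circ$ satisfies $\|\nu-\nu^\circ\|\le r\sqrt n$ and $\mathbb E\|X'(\nu-\nu^\circ)\|^2\le r^2p/\kappa^2$. So some outcome has $|X_l'(\nu-\nu^\circ)|\le Cr$ for all but $\theta n/4$ indices. Choose $\tilde\nu^\circ$ in the same way.

Both lattice points have norm between $\theta\sqrt n/2$ and $2\sqrt n/\theta$, and they are within $3r\sqrt n$ of each other. There are at most $(C/r)^n$ such pairs.

If the conclusion fails, then for more than $(1+\theta/2)n$ indices $l$, one of $X_l'\nu^\circ$ and $X_l'\tilde\nu^\circ$ lies within $Cr$ of $\{-1,1\}$. For a fixed pair these events are independent over $l$, and each has probability at most $Cr$. The union bound is
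$$(C/r)^n\,2^p\,(Cr)^{(1+\theta/2)n},$$
which is at most $e^{-n}$ for small $r$. $\square$

**Lemma 4.** *There is $K=K(\gamma)$ such that w.o.p. $X$ is regular and has the following property. For each $s$ with $|I|\le(1-\gamma)n$ and ${\rm mar}(s)\ge c_0\sqrt n$, w.o.p. over $\varepsilon$ the solution $x(\lambda)$ satisfies, for all $\lambda\in(0,\Lambda]$,*
$$|A|\le n,\qquad\|h\|,\ \|Mh\|,\ \|\nu\|\le K\sqrt n,\qquad\|\nu\|\ge\frac{\sqrt n}K,\qquad\lambda\|\nu\|^2+h'z\ge\frac nK.\tag{8}$$

**Proof.** By (7), $\lambda\|\nu\|^2+h'z=\varepsilon'\nu$. Also $\|\varepsilon\|\le2\sqrt n$ w.o.p. In view of Lemma 2, it therefore suffices to prove $\varepsilon'\nu(\lambda)\ge cn$.

The vector $\nu(\lambda)$ maximizes $\varepsilon'\nu-\lambda\|\nu\|^2/2$ on $\mathcal P$. Comparing two values of $\lambda$ shows that $\|\nu(\lambda)\|$ and $\varepsilon'\nu(\lambda)$ are non-increasing. We may thus take $\lambda=\Lambda$. Expectations below are over $\varepsilon$.

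*Step 1: $\|\nu\|\ge c\sqrt n$ w.o.p.* For a constant $c_1\in(0,1)$, the margin condition makes the sublinear function $s'h+(1-c_1)\|h_{\overline I}\|_1$ non-negative on $\ker X$. By the Hahn–Banach theorem it dominates a linear form $h\mapsto\nu_1'Xh$. Thus $X_I'\nu_1=s_I$ and $\|X_{\overline I}'\nu_1\|_\infty\le1-c_1$, so
$$\mathcal P\supset\nu_1+c_1\mathcal P_0,\qquad\mathcal P_0=\{\nu:X_I'\nu=0,\ \|X'\nu\|_\infty\le1\}.$$

The body $\mathcal P_0$ spans a subspace of dimension at least $\gamma n$. By Šidák's inequality, its Gaussian measure in that subspace, and hence its volume, is at least $c^p$. A ball of this volume has radius at least $c\sqrt n$. Urysohn's inequality gives $\mathbb E\max_{\nu^\circ\in\mathcal P}\varepsilon'\nu^\circ\ge cn$.

By the projection property, $\varepsilon'\nu^\circ\le\|\nu\|(\|\varepsilon\|+C\sqrt n)$ for all $\nu^\circ\in\mathcal P$. Hence $\mathbb E\|\nu\|^2\ge cn$. Since $\nu$ is $1$-Lipschitz in $\varepsilon$, the claim follows from Gaussian concentration.

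*Step 2: for a constant $c_2>0$, all but $\gamma n/2$ indices $l\notin I$ satisfy $\mathbb P(h_l=0)\ge c_2$.* Write $\varepsilon=\varepsilon^\perp+tX_l$, where $t\sim\mathcal N(0,\|X_l\|^{-2})$ is independent of $\varepsilon^\perp$, and recall that $\kappa\le\|X_l\|\le1/\kappa$. Since $\mathbb E\|h\|^2\le Cn$, there is a constant $K_0$ such that $\mathbb P(|t|\le K_0,\ |h_l|\le K_0)\ge1/2$ for all but $\gamma n/2$ indices.

Let $\nu^{(l)}$ be the dual vector of the problem with column $l$ removed. By (7), $h_l=0$ exactly when $|X_l'\nu^{(l)}|\le1$. The vector $\nu^{(l)}$ is the projection of $\varepsilon/\Lambda$ onto a convex set. So $X_l'\nu^{(l)}$ is non-decreasing and $\kappa^{-2}$-Lipschitz in $t$. Consequently, any value of $t$ with $h_l=0$ is an endpoint of an interval of length $\kappa^2$ on which $h_l=0$.

By (7) again, replacing $t$ by $t-h_l$ makes $h_l$ vanish. Hence, with probability at least $1/2$ over $\varepsilon^\perp$, such an interval exists inside $[-2K_0-1,2K_0+1]$. The density of $t$ is bounded below there, which proves the claim.

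*Step 3: $\Delta:=n-\mathbb E|A|\ge cn$.* Let $(\tilde\nu,\tilde A)$ come from an independent copy of $\varepsilon$, and let $\pi_l=\mathbb P(l\in A)$. By Step 2,
$$\mathbb E|\tilde A\setminus A|=\sum_l\pi_l(1-\pi_l)\ge c_2\big(\mathbb E|A|-|I|-\gamma n/2\big).$$
Therefore $\mathbb E|A\cup\tilde A|\ge n+c_2\gamma n/2-2\Delta$.

Let $H$ be the orthogonal projection onto the span of $X_A$. By (7), the Jacobian of $\varepsilon\mapsto\nu$ is $({\rm Id}-H)/\Lambda$ almost everywhere. The Poincaré inequality gives $\mathbb E\|\nu-\tilde\nu\|^2\le2\Delta$.

Choose a constant $\theta\le c_2\gamma/4$ so small that $\theta\sqrt n\le\|\nu\|\le\sqrt n/\theta$ w.o.p. Assume that $X$ satisfies Lemma 3 for this $\theta$. Since $A\subset T(\nu)$ and $|A\cup\tilde A|\le2n$, Markov's inequality gives
$$\mathbb E|A\cup\tilde A|\le(1+\theta)n+4\Delta/r^2+2ne^{-cn}.$$
Together, the two bounds imply $\Delta\ge cn$.

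*Step 4.* Stein's formula gives $\mathbb E\,\varepsilon'\nu=\Delta/\Lambda\ge cn$. Almost everywhere, the gradient of the locally Lipschitz function $\varepsilon\mapsto\varepsilon'\nu$ is
$$\nu+({\rm Id}-H)\varepsilon/\Lambda=\nu+({\rm Id}-H)\nu,$$
which has norm at most $C\sqrt n$. By Gaussian concentration, $\varepsilon'\nu\ge cn$ w.o.p. $\square$

### 6.3 Comparison with a strongly convex problem

Let $\mathcal S$ be the set of triples $x=(h,\nu,z)$ with $z\in\partial\psi_s(h)$. Partition it into cells according to $(A,z_A)$, and give each cell the Lebesgue measure $dx=dh_A\,d\nu\,dz_{\overline A}$. We write $\phi_a$ for the $\mathcal N(0,a^2{\rm Id})$ density in any dimension.

Let $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^p$ be independent standard Gaussian vectors. For $\vartheta=(a,b,\mu,\alpha)\in(0,\infty)^4$, consider the problem
$$\min_h\ \frac1{2\alpha}\|ag-Mh\|^2+\frac\mu2\|h\|^2-b\tilde g'h+\psi_s(h).\tag{9}$$
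Its optimality conditions are
$$ag=Mh+\alpha\nu,\qquad b\tilde g=z+\mu h-M'\nu,\qquad x\in\mathcal S .$$
They define a bijection $x\mapsto(ag,b\tilde g)$ from $\mathcal S$ to $\mathbb R^{n+p}$. On each cell it is affine, with Jacobian $\alpha^n\det(\mu\,{\rm Id}+M_A'M_A/\alpha)$. Expanding this determinant in principal minors shows that $x$ has density $\sum_{B\subset A}q^\vartheta_B(x)$, where
$$q^\vartheta_B(x)=\det(M_B'M_B)\,\mu^{|A|-|B|}\alpha^{n-|B|}\,\phi_a(Mh+\alpha\nu)\,\phi_b(z+\mu h-M'\nu).\tag{10}$$
The empty determinant is $1$. Formula (10) defines a probability measure $\mathbb Q^\vartheta_s$ on pairs $(x,B)$.

In the next two lemmas, constants may also depend on $L$.

**Lemma 5.** *Let $\vartheta\in[1/L,L]^4$ and let $s_I$ be uniform on $\{-1,1\}^I$. Then*
$$\mathbb E_s\,\mathbb Q_s^\vartheta(\|h\|_\infty>t)\le2pe^{-ct^2}.$$

**Proof.** Since $\psi_s(h)=s'h+\|h_{\overline I}\|_1$, the minimizer of (9) is an odd function of $(g,y)$, where $y=b\tilde g-s$. For the differences between two inputs and between their minimizers, monotonicity of the subdifferential gives
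$$\mu\|\delta h\|^2+\frac{\|M\delta h\|^2}\alpha\le\delta y'\delta h+\frac a\alpha\,\delta g'M\delta h .$$
It follows that $\|\delta h\|\le\|\delta y\|/\mu+a\|\delta g\|/(2\sqrt{\mu\alpha})$. This bound does not involve $M$.

The coordinates of $y$ are independent, and those outside $I$ are centered Gaussian. For $i\in I$, the density of $y_i$ is the mixture
$$f(y)=\frac1{2b}\Big(\phi_1\big(\tfrac{y-1}b\big)+\phi_1\big(\tfrac{y+1}b\big)\Big).$$
Such mixtures are known to concentrate (see [9]), and here is a direct argument. Let $w\mapsto y(w)$ be the odd increasing map that sends $\mathcal N(0,1)$ to $f$. Then $w$ lies between $(y-1)/b$ and $(y+1)/b$. On this interval, $\phi_1$ is at most $e^{1/(2b^2)}$ times the larger of its two endpoint values. Hence $dy/dw=\phi_1(w)/f(y)\le2be^{1/(2b^2)}$.

Each $h_j$ is therefore distributed as an odd $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound finish the proof. $\square$

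**Lemma 6.** *There is $\theta>0$ such that, for all $a,b,\mu\in[1/L,L]$, all $\alpha>0$ and all $s$,*
$$\mathbb Q_s^\vartheta\big(|A|\le n,\ |A\setminus B|\le\theta n\big)\le e^{-cn}.$$

**Proof.** Let $\mathcal B$ be the intersection of this event with $\{\|\tilde g\|^2\le2p\}$. The latter holds w.o.p., so it suffices to bound the probability of $\mathcal B$. Put $\ell=\lceil\theta n\rceil$. The constants in the next three paragraphs do not depend on $\theta$.

On $\mathcal B$ we have $|\overline A|\ge\gamma p$. Hence at least $\gamma p/2$ indices $l\notin A$ satisfy $|\tilde g_l|\le2/\sqrt\gamma$. Take a set $J$ of $\ell$ such indices and signs $\zeta\in\{-1,1\}^J$. Define $x^{J,\zeta}$ by the replacements
$$(h_l,z_l)=(0,z_l)\ \longmapsto\ \big(\zeta_l(2+z_l),\,\zeta_l\big),\qquad l\in J,$$
leaving $B$ and all other coordinates unchanged. For fixed $(J,\zeta)$, this map is injective and preserves $dx$.

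We compare $q_B^\vartheta(x^{J,\zeta})$ with $q_B^\vartheta(x)$. The prefactor in (10) is multiplied by $\mu^\ell$. The vector $\tilde g$ changes only on $J$, by a bounded amount in each coordinate, so the factor $\phi_b$ is multiplied by at least $e^{-C\ell}$. The change in $\log\phi_a$, averaged over $\zeta$, equals
$$-\frac1{2a^2}\sum_{l\in J}(2+z_l)^2\|M_l\|^2\ge-C\ell .$$
By Jensen's inequality, $\sum_\zeta q^\vartheta_B(x^{J,\zeta})\ge c^\ell q^\vartheta_B(x)$.

There are at least $(\gamma p/(2\ell))^\ell$ choices of $J$. Conversely, an image point has at most $2\ell$ active indices outside $B$, and these include $J$. It therefore arises from at most $4^\ell$ triples $(x,J,\zeta)$. Summing and integrating gives
$$\Big(\frac{\gamma p}{2\ell}\Big)^\ell c^\ell\,\mathbb Q_s^\vartheta(\mathcal B)\le4^\ell .$$

For small $\theta$ this yields $\mathbb Q_s^\vartheta(\mathcal B)\le e^{-\theta n}$. $\square$

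We now return to system (7). Let $\mathcal R_\lambda\subset\mathcal S$ be the set defined by (8). Let $Z_\lambda(t)$ be the sum of the weights
$$W=1+{\rm tr}\,(X_A'X_A)^{-1}$$
over the solutions $x\in\mathcal R_\lambda$ of (7) with $\|h\|_\infty>t$. The weight will give uniformity in $\lambda$.

**Lemma 7.** *Fix $I$ and let $s_I$ be uniform on $\{-1,1\}^I$. For all $\lambda\in(0,\Lambda]$ and $t>0$,*
$$\mathbb E_{s,G,\varepsilon}\,Z_\lambda(t)\le n^C\big(e^{-ct^2}+e^{-cn}\big).$$

**Proof.** We keep $s$ fixed until the last step. For $x\in\mathcal R_\lambda$ put $m=|A|$ and
$$u=Mh+\lambda\nu,\quad v=z-M'\nu,\quad a^2=1+\frac{\|h\|^2}n,\quad b^2=\frac{\|\nu\|^2}n,\quad\omega=\frac{\nu'u+h'v}n .$$
By (8), $a$ and $b$ lie in $[c,C]$, the norms $\|u\|$ and $\|v\|$ are at most $Cn$, and $\omega=(\lambda\|\nu\|^2+h'z)/n\ge1/K$. The equations in (7) read $\varepsilon-Gh=u$ and $G'\nu=v$.

*Step 1: the Kac–Rice formula.* On a cell with $m\le n$, consider the field
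$$(\nu,h_A)\mapsto(X_Ah_A+\lambda\nu-\varepsilon,\ X_A'\nu-z_A),\qquad\nu\neq0.$$
The absolute value of its Jacobian determinant is $\lambda^{n-m}\det(X_A'X_A)$, which is almost surely positive. The remaining coordinates $z_{\overline A}=X_{\overline A}'\nu$ involve only columns that are independent of this field. Hence $\mathbb E_{G,\varepsilon}Z_\lambda(t)$ is the integral over $\mathcal R_\lambda\cap\{\|h\|_\infty>t\}$ of
$$f(x)=\lambda^{n-m}\,\mathbb E\big[W\det(X_A'X_A)\ \big|\ \varepsilon-Gh=u,\ G'\nu=v\big]\,p(u,v),\tag{11}$$
where $p(u,v)$ is the density of $(\varepsilon-Gh,G'\nu)$.

Let $P=\nu\nu'/\|\nu\|^2$ and $Q={\rm Id}-P$. The vector $G'\nu$ has density $\phi_b$. Given $G'\nu=v$, the vector $\varepsilon-Gh$ is Gaussian with mean $-\nu\,h'v/\|\nu\|^2$ and covariance $a^2Q+P$. With $U=\nu'u/n$, this gives
$$p(u,v)=a\,\phi_a(u)\,\phi_b(v)\exp\Big(\frac{nU^2}{2a^2b^2}-\frac{n\omega^2}{2b^2}\Big).\tag{12}$$

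*Step 2: the determinant.* For a matrix $\Gamma$, let $|\Gamma|_j^2$ be the sum of the squares of its $j\times j$ minors. Set $|\Gamma|_0=1$, and $|\Gamma|_j=0$ for $j<0$. By the Cauchy–Binet formula,
$$W\det(X_A'X_A)=|X_A|_m^2+|X_A|_{m-1}^2.$$

Let $\tilde G$ be an $n\times m$ matrix with iid $\mathcal N(0,1/n)$ entries. Under the conditioning in (11), $G_A$ has the law of $E+Q\tilde GT$, where
$$E=\frac{\nu v_A'}{\|\nu\|^2}-\frac{Qu\,h_A'}{na^2},\qquad T=\Big({\rm Id}-\frac{h_Ah_A'}{na^2}\Big)^{1/2}.$$
Three observations remove the conditioning at a polynomial cost.

(a) Adding a rank-one matrix changes each minor by a linear function of that matrix. By Jensen's inequality, adding an independent centered matrix of rank at most one cannot decrease $\mathbb E|\cdot|_j^2$. Two such additions turn $Q\tilde GT$ into a copy of $\tilde G$. They are $Qg\,h_A'/(na)$, with $g$ standard Gaussian, and an independent copy of $P\tilde G$.

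(b) The same expansion and the Cauchy–Schwarz inequality give
$$|\Gamma+yw'|_j\le|\Gamma|_j+n\|y\|\|w\|\,|\Gamma|_{j-1}.$$
We apply this twice to remove $E$, whose two terms have norm at most $n^C$.

(c) For $\Gamma=M_A+\tilde G$ and $1\le j\le m$, we have $\mathbb E|\Gamma|_{j-1}^2\le n^2\,\mathbb E|\Gamma|_j^2$. Indeed, appending a column to $j-1<n$ others multiplies their Gram determinant by a squared distance whose conditional mean is at least $1/n$. Each set of $j$ columns arises in at most $n$ ways.

The conditional expectation in (11) is therefore at most $n^C\,\mathbb E|M_A+\tilde G|_m^2$. To compute the latter, expand the exterior product $\bigwedge_{l\in A}(M_l+\tilde G_l)$. Its terms are orthogonal in $L^2$. Appending a centered Gaussian column to $j$ columns multiplies the expected Gram determinant by $(n-j)/n$. Hence
$$\mathbb E|M_A+\tilde G|_m^2=\sum_{B\subset A}\det(M_B'M_B)\,n^{-(m-|B|)}\frac{(n-|B|)!}{(n-m)!}.\tag{13}$$

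*Step 3: matching with (10).* Fix $B\subset A$ and put $d=n-m$ and $N=n-|B|$. Let $\mu,\alpha>0$ be the unique solution of
$$n\mu\alpha=N+1,\qquad\mu a^2-\alpha b^2=\nu'Mh/n,\tag{14}$$
and set $\vartheta(x,B)=(a,b,\mu,\alpha)$. We have $1/n\le\mu\alpha\le2$ and $|\nu'Mh|\le K^2n$. It follows that $c/n\le\mu,\alpha\le C$.

Write $\alpha_0=\alpha-\lambda$. From (12),
$$\begin{aligned}
\frac1n\log\frac{p(u,v)}{a\,\phi_a(u+\alpha_0\nu)\,\phi_b(v+\mu h)}
&=\frac{(U+\alpha_0b^2)^2}{2a^2b^2}-\frac{\omega^2}{2b^2}+\frac{\mu(\omega-U)}{b^2}+\frac{\mu^2(a^2-1)}{2b^2}\\
&=\frac{(U+\alpha_0b^2-\mu a^2)^2}{2a^2b^2}+\mu\alpha_0-\frac{(\omega-\mu)^2}{2b^2}.
\end{aligned}$$
The first square in the last line vanishes by (14), because $U=\nu'Mh/n+\lambda b^2$.

Stirling's formula and (14) give $N!\le C\sqrt n\,(n\mu\alpha)^Ne^{-n\mu\alpha}$. Also $(n\mu\lambda)^d/d!\le e^{n\mu\lambda}$. Thus
$$\lambda^d\,n^{-(N-d)}\frac{N!}{d!}\le C\sqrt n\,\mu^{N-d}\alpha^Ne^{-n\mu\alpha_0}.$$
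When the last two displays are combined with (11) and (13), the factors $e^{\pm n\mu\alpha_0}$ cancel. We obtain
$$f(x)\le n^C\sum_{B\subset A}q_B^{\vartheta(x,B)}(x)\,\exp\Big(-\frac{n(\omega-\mu)^2}{2b^2}\Big).\tag{15}$$

*Step 4: summation.* The parameters $\vartheta(x,B)$ lie in a box $[c,C]^2\times[c/n,C]^2$ that does not depend on $s$ or $\lambda$. For $x\in\mathcal R_\lambda$ and $\det(M_B'M_B)>0$, the function $\vartheta\mapsto\log q_B^\vartheta(x)$ is $n^C$-Lipschitz on this box. So there is a grid $\Theta$ of at most $n^C$ points such that rounding $\vartheta(x,B)$ up to $\Theta$ changes $q_B^\vartheta(x)$ by at most a factor $2$.

Choose $L$ so that $[1/L,L]$ contains $1/(2K)$ and the interval $[c,C]$ of the box. Let $\theta$ be given by Lemma 6. We split the pairs $(x,B)$ in (15) into three classes.

- If $\mu<1/(2K)$, the exponential factor is at most $e^{-cn}$, because $\omega\ge1/K$. Each $\mathbb Q_s^\vartheta$ is a probability measure, so this class contributes at most $n^Ce^{-cn}$.
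- If $\mu\ge1/(2K)$ and $N\le\theta n$, then $|A|\le n$ and $|A\setminus B|\le\theta n$. By Lemma 6, this class contributes at most $n^Ce^{-cn}$.
- Otherwise $\mu\alpha>\theta$, so $\mu$ and $\alpha$ are both bounded below by a constant. This class contributes at most $n^C\sum_\vartheta\mathbb Q_s^\vartheta(\|h\|_\infty>t)$, where the sum runs over the points of $\Theta$ in a fixed compact subset of $(0,\infty)^4$.

Averaging over the signs and applying Lemma 5 completes the proof. $\square$

### 6.4 Proof of Theorem 1

**Necessary condition.** If $k>n$, no sign vector is identifiable. If $k^*+\gamma n\le k\le n$, Proposition 1 shows that $s$ is unidentifiable with conditional probability at least $1-e^{-cn}$. In both cases the first part of Theorem 1 of [22], recalled in Section 1.3, applies.

**Sufficient condition.** Fix $k\ge1$. Let $\mathcal G$ be the event that all of the following hold:

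- $X$ is as in Lemma 4, and $k\le k^*(X)-\gamma n$;
- ${\rm mar}(s)\ge c_0\sqrt n$;
- (8) holds for every $\lambda\in(0,\Lambda]$.

The first item implies $k\le(1-\gamma)n$. Given any $X$ satisfying it, the other two hold w.o.p., by Section 6.1 and Lemma 4.

On $\mathcal G$, let $F(\lambda)=\|h(\lambda)\|_\infty$. This function is continuous and piecewise affine. By (7), $h_A=(X_A'X_A)^{-1}(X_A'\varepsilon-\lambda z_A)$. Hence $1+|dF/d\lambda|\le\sqrt n\,W$ for almost every $\lambda$.

Suppose that $\max_{[0,\Lambda]}F\ge t+1$. Then either $F>t$ on all of $[0,\Lambda]$, which has length at least $1$, or $F$ crosses the interval $(t,t+1)$. In both cases
$$1\le\int_0^\Lambda\big(1+|dF/d\lambda|\big)\mathbf 1\{F>t\}\,d\lambda\le\sqrt n\int_0^\Lambda Z_\lambda(t)\,d\lambda .$$
Apply Lemma 7 conditionally on the support of $s$, with $t+1=\tau=C\sqrt{\log p}$ and $C=C(\gamma,D)$ large. This gives
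$$\mathbb P\big(\mathcal G,\ \max F\ge\tau\big)\le p^{-2D-3}.$$

Now use Markov's inequality and a union bound over $k\le n$. Outside a set of designs of probability $p^{-D-1}$, the conditional probability of this event given $X$ is at most $p^{-D-1}$ for every $k$.

On $\mathcal G\cap\{\max F<\tau\}$, Lemma 2 gives $\widehat\beta^{\rm L}(\lambda)=\beta+h(\lambda)$ for all $\lambda\in[0,\Lambda]$ and all $\beta$ with $S(\beta)=s$ and $\beta_{\min}>2\tau$. Null coordinates are then estimated below $\tau$ in absolute value. The others are estimated above $\tau$ in absolute value, with the correct sign. Since $\Lambda\ge1/\gamma$, this proves (3) for LASSO and BP.

Finally let $k\ge\gamma n$. Since ${\rm tr}(X_I'X_I)\le k/\kappa^2$, at least $k/2$ eigenvalues of $X_I'X_I$ are at most $2/\kappa^2$. Let $\Pi$ be the projection onto the span of the corresponding eigenvectors. Then $\mathbb E_s\|\Pi s_I\|^2\ge k/2$, and Talagrand's inequality gives $\|\Pi s_I\|\ge\sqrt k/2$ w.o.p.

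On the other hand, $\|\Pi s_I\|=\|\Pi X_I'\nu\|\le\sqrt2\|\nu\|/\kappa$. Hence w.o.p. the residual sum of squares at $\lambda=\Lambda$ satisfies
$$\Lambda^2\|\nu(\Lambda)\|^2\ge\Lambda^2\kappa^2\gamma n/8\ge n/\gamma .$$
The residual sum of squares is continuous in $\lambda$ and vanishes at $0$. So it takes each value $R\in[0,n/\gamma]$ at some $\lambda\in[0,\Lambda]$. For that $\lambda$ we have $\widehat\beta^{\rm BPDN}(R)=\widehat\beta^{\rm L}(\lambda)$, and (3) follows for BPDN. $\square$

### 6.5 Proof of Corollary 1 and of the remaining propositions

**Proof of Corollary 1.** It suffices to prove the convergence of $k^*(X)/n$, since Theorem 1 with a smaller $\gamma$ then gives the rest. Let $s=U_k$ with $k/n\to\xi\in(0,1)$. By Markov's inequality, it is enough to show that $\mathbb P(s\text{ is identifiable})$ tends to $1$ for $\xi<\rho(\delta)$ and to $0$ for $\xi>\rho(\delta)$.

Suppose $\xi<\rho(\delta)$. Let the columns of $O$ form an orthonormal basis of $\ker M'$. Then $O'X=O'G$ is an iid Gaussian matrix with $n-o(n)$ rows, and $\ker X\subset\ker O'G$. By the Donoho–Tanner theorem, $s$ is identifiable for $O'G$, and hence for $X$, with probability tending to $1$.

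Suppose $\xi>\rho(\delta)$. Apply the Donoho–Tanner theorem and Proposition 1 to the design $G$. With probability tending to $1$, the minimum of $\psi_s$ over the unit sphere of $\ker G$ is at most $-c\sqrt n$, where $c$ now also depends on $\delta$ and $\xi$. On this event the minimizer $h$ is unique, since the normalized midpoint of two minimizers would give a smaller value. Off this event put $h=0$.

The law of $h$ is invariant under signed permutations, so $\mathbb E\,hh'\preceq{\rm Id}/p$. The projection $w$ of $h$ onto the row space of $M$ therefore satisfies $\mathbb E\|w\|^2\le{\rm rank}(M)/p\to0$. Since $X(h-w)=-Gw$, with probability tending to $1$ we have
$$\psi_s(h-w)+C\sqrt n\,\|X(h-w)\|\le-c\sqrt n+C'\sqrt n\,\|w\|<0 .$$
By (5), the margin of $s$ for the design $X$ is then negative. $\square$

**Proof of Proposition 2.** Generate the signed indices of $U_k$ one at a time. Reveal to the estimator the first $k-1$ of them and the sign of the last. The last index is then uniform over $p-k+1$ values.

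For each value, the law of $Y$ has Kullback–Leibler divergence at most $L^2t^2/(2\sigma^2)$ from the law in which the last coefficient is zero. This bounds the mutual information between the last index and $Y$. Fano's inequality gives the result. $\square$

**Proof of Proposition 3.** We have $X=G({\rm Id}+se_1'/\sqrt k)$. So the eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$. As in Section 1.6, $X$ can be represented so that it satisfies Assumption 1 with $\eta=1/2$, conditionally on an event of overwhelming probability. For small $\xi$, Proposition 1 shows that $s$ is identifiable with probability tending to $1$.

Let $r=Y-X\widehat\beta^{\rm L}$, and let $r^\circ$ be the residual of the LASSO fitted without the first column. The vector $r^\circ$ is independent of $G_1$. It satisfies $|G_l'r^\circ|\le\lambda$ for all $l\ge2$, so $\|r^\circ\|=O_{\mathbb P}(\sqrt n)$ by property 3 of Lemma 1 applied to these columns. Hence $G_1'r^\circ=O_{\mathbb P}(1)$.

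The vector $r$ is the residual of the same reduced LASSO applied to $Y-X_1\widehat\beta^{\rm L}_1$. The residual is a $1$-Lipschitz function of the response, so $\|r-r^\circ\|\le\|X_1\|\,|\widehat\beta^{\rm L}_1|$.

Suppose that some threshold recovers $s$. Then $G_I'r=\lambda s_I$, and therefore
$$\lambda\ge X_1'r=G_1'r+\lambda\sqrt k .$$
Outside an event of vanishing probability, this forces $|\widehat\beta^{\rm L}_1|\ge c'\sqrt n$ for a constant $c'>0$. Every $|\widehat\beta^{\rm L}_i|$ with $i\in I$ must exceed $|\widehat\beta^{\rm L}_1|$. Comparing the LASSO objective at $\widehat\beta^{\rm L}$ and at $\beta$ now gives
$$c'k\sqrt n\le\|\widehat\beta^{\rm L}\|_1\le tk+\|\varepsilon\|^2/(2\lambda).$$
For $t\le c'\sqrt n/2$, the probability of this inequality tends to $0$. $\square$
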